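# Parallel versus Cascade Pruning: A Maximal Separation and the Limits of Net-Trim

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise pruning sparsifies a trained network while keeping the response of every layer close to its original value. Net-Trim does this either in parallel, treating each layer separately, or in a cascade, where each layer sees the error left by its predecessors. We determine how far both versions can be improved on an explicit family of random ReLU networks.

At width $N$, cascade Net-Trim can keep $O(N)$ links per layer while every parallel scheme must keep almost all of the $\Theta(N^2)$ original links. This holds even if the parallel scheme has unlimited computation, shared randomness, and a tolerance larger by any prescribed factor. On these networks no parallel scheme beats magnitude pruning, and pruning $r$ layers at a time saves a factor of $r$ and no more.

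We also find the exact efficiency of the cascade. When the tolerance is $\delta$ times the norm of one layer's small weights, cascade Net-Trim asymptotically keeps a fraction $1/(\sqrt6\,\delta)$ of the links. The best cascade scheme keeps the square of this fraction, and no scheme of any kind improves on that by more than a constant factor.

## 1 Introduction

A common way to compress a deep network is to record its layer responses on training data, and then replace each layer by a simpler one with nearly the same response. Net-Trim, due to Aghasi, Abdi, Nguyen and Romberg [1], does this by $\ell_1$ minimization. Its parallel version gives each layer to a separate processor. Its cascade version visits the layers in order and fits each one to the output of the already pruned network.

The guarantees for the two versions differ. For a normalized network of depth $L$, the parallel bound on the discrepancy is $L\epsilon$. The cascade bound is $\gamma^{(L-1)/2}\epsilon$, where $\gamma$ can be close to one. Neither bound says how many links survive, and the experiments in [1] show only a modest advantage for the cascade. This leaves two questions. Could a better parallel algorithm always compete with the cascade? And how much does the cascade lose by using the $\ell_1$ norm?

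We answer both with one family of networks. Table 1 summarizes the outcome.

| Scheme | Fraction of links kept |
|---|---|
| Best parallel scheme | $1$ |
| Best scheme treating $r<\delta^2$ layers at a time | $1/r$ |
| Cascade Net-Trim, optimally tuned | $1/(\sqrt6\,\delta)$ |
| Best cascade scheme | $1/(6\delta^2)$ |
| Best unrestricted scheme | $\Theta(1/\delta^2)$ |

**Table 1.** Leading-order results at tolerance $\delta$. The weight scale tends to zero, and then the width, the depth and $\delta$ tend to infinity, in that order.

The first row does not follow from the fact that independent errors add up. Neighboring processors see a common layer response, and they can use it to make their errors cancel. Indeed, if one neuron of our network is disconnected, a parallel scheme outperforms cascade Net-Trim. The main task is to rule out all such coordination.

### 1.1 Previous Work

Upper bounds on error propagation appear in [1], in its sequel [2], and in the work of Dong, Chen and Pan [3]. For quantization, Arai and Ichikawa [4] study the growth of errors across layers and compare an error-propagating objective with the usual independent one. Soltanalian [5] shows that error feedback makes rounding errors telescope along a residual computation. These statements concern particular algorithms. Saab, Zhang and Zhang [6] prove algorithm-independent lower bounds for quantizing a single layer. We know of no earlier lower bound that separates all parallel schemes from sequential ones.

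On our networks, cascade pruning reduces to tracking random walks with few corrections. For Brownian motion, the threshold rule and its constant $1/6$ are due to Åström and Bernhardsson [7], and its optimality is proved by Goldenshluger and Mirkin [8]. Parts (a) and (b) of Theorem 3 are discrete-time versions of those results. The parallel lower bound adapts two classical tools: Gordin's martingale-coboundary decomposition [9], and the estimate for bilinear phases known as Lindsey's lemma [10]. The analysis of Net-Trim uses Siegmund's duality for reflected walks [11].

### 1.2 Summary of the Technical Contributions

Theorem 1 gives the exact trade-off between sparsity and accuracy for parallel schemes. We first show that a scheme whose errors do not accumulate must make each local error approximately equal to a function of the layer output minus a function of the layer input. We then prove an uncertainty principle on the Heisenberg group, which shows that no such difference can predict the weights of the layer.

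Theorem 2 shows that the errors of cascade Net-Trim behave as reflected random walks, and that a link is spent at every reflection. Together the two theorems give a separation by a factor of order $N$ (Corollary 1). Theorem 3 shows that resetting the walks instead of reflecting them squares the fraction of links kept, and that this is optimal.

### 1.3 Notations and Organization of the Paper

Section 2 defines the networks and the classes of schemes. Section 3 states the main results, and Section 4 explains the obstruction to coordination. Section 5 discusses the scope of the results, and Section 6 contains the proofs.

We write $\|W\|_0$ for the number of nonzero entries (links) of $W$, $\|W\|_1$ for the sum of their magnitudes, and $\|W\|_F$ for the Frobenius norm. We set $x_+=\max(x,0)$, and $\operatorname{clip}(x,\lambda)$ is the projection of $x$ onto $[-\lambda,\lambda]$, applied entrywise to matrices. The letter $g$ denotes a standard normal variable independent of everything else. We use the standard *overshoot bound*: for $x\ge0$, the law of $g-x$ given $g>x$ is stochastically smaller than that of $|g|$.

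## 2 Network Model and Pruning Schemes

A network with data $X$ and weights $W_1,\dots,W_L$ has responses
$$Y^{(0)}=X,\qquad Y^{(\ell)}=\max\big(W_\ell^\top Y^{(\ell-1)},0\big).$$
Pruned weights $\hat W_\ell$ are arbitrary real matrices of the same size. They generate responses $\hat Y^{(\ell)}$ from $X$ in the same way.

**Definition 1.** A *scheme* is a measurable rule for producing pruned weights. It may use a shared random seed, and it may depend on all the parameters below.

- It has *block length* $r$, where $r$ divides $L$, if for each multiple $s$ of $r$ the matrices $\hat W_{s+1},\dots,\hat W_{s+r}$ are determined by $s$, the seed, $W_{s+1},\dots,W_{s+r}$ and $Y^{(s)},\dots,Y^{(s+r)}$.
- It is *parallel* if it has block length one.
- It is a *cascade* if $\hat W_\ell$ is determined by the seed, $X$ and $W_1,\dots,W_\ell$.

Our networks have width $N=2n+1$. There are $n$ source neurons, one *hub* neuron and $n$ target neurons. For $a,b\in\mathbb R^n$ and $C\in\mathbb R^{n\times n}$, let
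$$H(a,b,C)=\begin{bmatrix}I&0&0\\ a^\top&1&0\\ C&b&I\end{bmatrix}.$$
These matrices form a Heisenberg group:
$$H(a,b,C)\,H(u,v,Z)=H(u+a,\;v+b,\;Z+C+bu^\top).$$

**Definition 2.** Let $a_\ell,b_\ell,G_\ell$ have independent standard normal entries, let $\sigma>0$, and put $K=I+\sqrt\sigma\,\mathbf 1\mathbf 1^\top$. The *hub network* has
$$W_\ell^\top=H(\sigma a_\ell,\sigma b_\ell,\sigma^3G_\ell),\qquad X=H(\sigma a_0,0,\sigma G_0)\,K .$$

Each layer has a *backbone* of $4n+1$ diagonal and hub links, and a *dense block* $\sigma^3G_\ell$ of $n^2$ smaller links. The group law gives
$$W_\ell^\top\cdots W_1^\top X=H(\sigma u_\ell,\sigma v_\ell,\sigma^3Z_\ell)\,K,\tag{1}$$
where $u_\ell=a_0+\dots+a_\ell$, $v_\ell=b_1+\dots+b_\ell$, and
$$Z_0=\sigma^{-2}G_0,\qquad Z_\ell=Z_{\ell-1}+G_\ell+\sigma^{-1}b_\ell u_{\ell-1}^\top.\tag{2}$$
We call $S_\ell=(u_\ell,v_\ell,Z_\ell)$ the *state*.

We always let $\sigma\to0$ first, and constants in bounds involving $\sigma$ may depend on the other parameters. Let $\mathcal G$ be the event that all the Gaussian entries have magnitude at most $\sigma^{-1/4}$. Its probability tends to one. On $\mathcal G$, for small $\sigma$, the matrix (1) equals $I+O(\sqrt\sigma)$ and all its entries exceed $\sqrt\sigma/2$. Hence it equals $Y^{(\ell)}$.

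**Definition 3.** A pruned network is *$\delta$-consistent* if
$$\|\hat Y^{(\ell)}-Y^{(\ell)}\|_F\le\sigma^3n\delta\quad\text{for all }\ell\le L.$$
Its *density* is $\rho=\frac1{Ln^2}\sum_\ell\|\hat W_\ell\|_0$.

The unit $\sigma^3n$ is the typical norm of one dense block. All responses have nearly the same norm, so consistency amounts to a common bound on the relative discrepancies. These are unaffected by the normalization used in [1].

## 3 Limits on Pruning the Network

Let $\sigma^3V_\ell$ be the lower left $n\times n$ block of $\hat W_\ell^\top$, and define the accumulated error
$$R_\ell=\sum_{j=1}^{\ell}(G_j-V_j).$$
A scheme may alter the backbone or create links elsewhere, but this does not help it.

**Proposition 1.** *On $\mathcal G$, for small $\sigma$, the following hold.*

*(a) Every $\delta$-consistent pruning has $\|R_\ell\|_F\le n(\delta+O(\sqrt\sigma))$ for all $\ell$.*

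*(b) Fix $\delta'<\delta$. If $\|R_\ell\|_F\le n\delta'$ for all $\ell$, then the weights $\hat W_\ell^\top=H(\sigma a_\ell,\sigma b_\ell,\sigma^3V_\ell)$ are $\delta$-consistent.*

We can therefore describe a scheme by giving its matrices $V_\ell$.

### 3.1 Parallel and Hybrid Schemes

For $0\le x<1$, choose $t$ so that $\mathbb E[g^2;|g|\le t]=x$, and put $\Phi(x)=\mathbb P(|g|\le t)$. Put $\Phi(x)=1$ for $x\ge1$. Thus $\Phi(x)$ is the fraction of Gaussian weights that magnitude pruning removes at relative squared error $x$. The density of $|g|$ is at most $\sqrt{2/\pi}$, so
$$\Phi(x)\le(6x/\pi)^{1/3}.$$

**Theorem 1.** *(a) If a scheme of block length $r$ is $\delta$-consistent with probability $1-\beta$, then*
$$\mathbb E\big[(1-r\rho)_+\,;\ \delta\text{-consistent}\big]\le\Phi\Big(\frac{(1+15\beta)\,\delta^2}{L}\Big)+o(1)\tag{3}$$
*as $\sigma\to0$, uniformly over schemes.*

*(b) Let $0\le x<1$. Suppose that $x<\delta^2/L$ if $r=1$, and $x<(\delta^2-r)/L$ otherwise. Then there is a scheme of block length $r$ such that, as $\sigma\to0$ and then $n\to\infty$, the probability of $\delta$-consistency tends to one and $1-r\rho\to\Phi(x)$ in probability. For $r=1$ it is magnitude pruning.*

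In particular, a parallel scheme that succeeds with probability tending to one and removes a fraction $f$ of the links needs
$$\delta\ge(\pi f^3L/6)^{1/2}.$$
No change of objective, penalty or solver prevents this growth with depth. The case $r>1$ covers hybrids, suggested in [1], that run cascades within blocks and treat the blocks in parallel.

### 3.2 Cascade Net-Trim

When the responses are positive, the activation constraints of Net-Trim are absent. Its cascade version [1, Section 3.2] then reads
$$\hat W_\ell\in\operatorname*{arg\,min}_U\ \|U\|_1\quad\text{s.t.}\quad\|U^\top\hat Y^{(\ell-1)}-Y^{(\ell)}\|_F\le\epsilon_\ell.\tag{4}$$
The user chooses $\epsilon_1$ and inflation rates $\gamma_\ell\ge1$. For $\ell\ge2$,
$$\epsilon_\ell^2=\gamma_\ell\,\|W_\ell^\top\hat Y^{(\ell-1)}-Y^{(\ell)}\|_F^2.$$
Write $\epsilon_1=\sigma^3n\delta_1$ and $\delta_\ell=\delta_1(\gamma_2\cdots\gamma_\ell)^{1/2}$. We call $0<\delta_1\le\dots\le\delta_L$ the *schedule*.

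**Theorem 2.** *(a) If $\delta_L<\delta$, cascade Net-Trim is $\delta$-consistent with probability tending to one as $\sigma\to0$. If $\delta_1\ge2$, then for an absolute constant $C$,*
$$\lim_{\sigma\to0}\mathbb E\rho\le\frac{C\sqrt{\log\delta_1}}{\delta_1}+\frac5n .$$

*(b) Let $\rho_{\rm NT}(\delta,L)$ be the infimum of $\lim_{n\to\infty}\lim_{\sigma\to0}\mathbb E\rho$ over schedules with $\delta_L<\delta$. Its lower and upper limits as $L\to\infty$ both equal*
$$\frac{1+o(1)}{\sqrt6\,\delta}\qquad(\delta\to\infty).$$

The bound in (a) does not depend on the depth, and this gives the separation.

**Corollary 1.** *For every $n\ge2$, $\Lambda\ge1$ and $\xi\in(0,1)$, there are a random network of width $2n+1$ and a tolerance $\epsilon$ with the following properties.*

1. *Cascade Net-Trim keeps every response within $\epsilon$ with probability at least $1-\xi$. It retains on average at most $C'n$ links per layer, where $C'$ is an absolute constant.*
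2. *Suppose a parallel scheme keeps every response within $\Lambda\epsilon$ with probability at least $\xi$. Conditionally on doing so, it retains on average at least $(1-\xi)n^2$ links per layer.*

To see this, take $\delta_1=n^2$, $\gamma_\ell=1+1/L$ and $\epsilon=2\sigma^3n^3$. Theorem 2(a) gives the first claim. For the second, apply (3) with $\delta=2\Lambda n^2$, taking $L$ large and then $\sigma$ small.

The order of this gap is the largest possible. A consistent layer is invertible here, so it has between $N$ and $N^2$ links.

### 3.3 Improving the Cascade

The $\ell_1$ objective makes the smallest correction that satisfies the constraint. This leaves the error at its threshold, so the same link is soon needed again. It is better to remove the whole error whenever a link is used. Entrywise, the rule is
$$V_\ell=M_\ell\,\mathbf 1\{|M_\ell|>\lambda\},\qquad M_\ell=R_{\ell-1}+G_\ell.\tag{5}$$

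**Theorem 3.** *(a) For large $\delta$, rule (5), with a suitable threshold and first layer, is $\delta$-consistent with probability tending to one as $\sigma\to0$ and then $n\to\infty$. Its limiting density is at most $(1+O(1/\delta))/(6\delta^2)+1/L$.*

*(b) Every cascade that is $\delta$-consistent with probability $1-\beta$ has, as $\sigma\to0$,*
$$\mathbb E\rho\ge\frac1{6\delta^2+3}-\frac1L-\beta-o(1).$$

*(c) Let $\delta\ge1$, $L\ge14\delta^2$, and let $\sigma$ be small. Every scheme that is $\delta$-consistent with probability at least $23/24$ has $\mathbb E\rho\ge1/(700\delta^2)$.*

## 4 Coordination Through the Layer Responses

The hub carries only $2n$ of the off-diagonal links, but Theorem 1 is false without it. Neighboring processors can round their common response in the same way, and their errors then telescope.

**Proposition 2.** *If every $b_\ell$ is replaced by zero, there is a parallel scheme that is $\delta$-consistent with probability tending to one as $\sigma\to0$ and then $n\to\infty$. Its limiting density is at most $1/(\sqrt{6\pi}\,\delta)+1/L$.*

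With the hub present, two consecutive states still determine $G_\ell$ exactly. However, a processor shares only one of these states with each neighbor. The next result shows that a product of separate functions of the two states does not correlate with a given weight.

**Proposition 3.** *Let $\Gamma=G_{s+1}+\dots+G_{s+r}$, and let $\Gamma_\alpha$ be one of its entries. Uniformly over $\theta\in\mathbb R$ and measurable complex functions with $|f_1|,|f_2|\le1$,*
$$\mathbb E\Big[\big(e^{i\theta\Gamma_\alpha}-e^{-r\theta^2/2}\big)f_1(S_s)f_2(S_{s+r})\Big]=O(\sqrt\sigma).$$

No regularity of $f_1$ or $f_2$ is assumed. In the Fourier variable dual to $Z$, low frequencies cannot detect $\Gamma_\alpha$, and high frequencies are suppressed by the bilinear term in (2).

## 5 Discussion and Conclusion

In the worst case, distributing layer-wise pruning forfeits all of its benefit, whatever algorithm the processors use. Cascade Net-Trim avoids this loss, although on our networks it retains the square root of the optimal fraction of links.

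The example has three limitations. First, its layers are close to the identity, and we have not quantified how small $\sigma$ must be. Second, its neurons are active on all the data. This shows that the obstruction does not come from the convex relaxation of the ReLU, but it says nothing about typical trained networks. Third, the lower bounds require every response to be preserved, as the guarantees in [1] do. If only the last response mattered, the first layer could map $X$ to $I$ and the last could map $I$ to $Y^{(L)}$.

It remains open whether a comparable bound holds for nonlinear residual networks at standard initialization.

## 6 Appendix: Proofs of the Main Results

### 6.1 Proof of Proposition 1

Put $E_\ell=\sigma^{-3}(Y^{(\ell)}-\hat Y^{(\ell)})$, so that $E_0=0$. Suppose $E_{\ell-1}$ and $E_\ell$ are $O(1)$. Then $\hat Y^{(\ell)}$ is entrywise positive, so $\hat Y^{(\ell)}=\hat W_\ell^\top\hat Y^{(\ell-1)}$. Both $W_\ell$ and $\hat Y^{(\ell-1)}$ equal $I+O(\sqrt\sigma)$. Hence
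$$\sigma^{-3}(W_\ell-\hat W_\ell)^\top=(E_\ell-W_\ell^\top E_{\ell-1})(\hat Y^{(\ell-1)})^{-1}=E_\ell-E_{\ell-1}+O(\sqrt\sigma).\tag{6}$$
Summing the lower left blocks proves (a).

For (b), induction and the group law show that $\hat Y^{(\ell)}$ is the entrywise positive matrix $H(\sigma u_\ell,\sigma v_\ell,\sigma^3(Z_\ell-R_\ell))K$. Since $K\to I$, the claim follows. ∎

### 6.2 Proof of Theorem 1

**Step 1. Block errors.** Let $m=L/r$. Choose $\bar\delta=\delta+O(\sqrt\sigma)$ so that Proposition 1(a) gives $\|R_\ell\|_F\le n\bar\delta$. Run the scheme on the linear responses (1), extending its definition arbitrarily if needed. This changes nothing on $\mathcal G$.

For block $k$, put
$$\Gamma_k=\sum_{\ell=(k-1)r+1}^{kr}G_\ell,\qquad \Delta_k=R_{kr}-R_{(k-1)r},$$
and replace $\Delta_k$ by zero if its norm exceeds $2n\bar\delta$. Let $\bar R_k=\Delta_1+\dots+\Delta_k$, and let $B_k$ be the event that $\|\bar R_j\|_F\le n\bar\delta$ for all $j\le k$.

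Let $\mathcal C$ be the event that $\mathcal G$ holds and the pruning is consistent. On $\mathcal C$ no replacement occurs and $B_m$ holds. Thus $\bar\beta:=\mathbb P(B_m^c)\le\beta+o(1)$.

**Step 2. The errors are nearly differences of functions of the states.** Let $\bar S_k$ consist of $S_{kr}$ and the seed. Define
$$q_k=\frac{\mathbb E[\bar R_k\mathbf 1_{B_k}\mid\bar S_k]}{\mathbb P(B_k\mid\bar S_k)},\qquad \Xi_k=\Delta_k+q_{k-1}-q_k,$$
with $0/0=0$. Then $\|q_k\|_F\le n\bar\delta$ and
$$\bar R_k-q_k=(\bar R_{k-1}-q_{k-1})+\Xi_k.$$

The matrix $\Xi_k$ depends only on $\bar S_{k-1}$ and the Gaussians of block $k$. Given $\bar S_{k-1}$, it is therefore independent of $(\bar R_{k-1},\mathbf 1_{B_{k-1}})$. Also, $\mathbf 1_{B_{k-1}}(\bar R_{k-1}-q_{k-1})$ has conditional mean zero. Writing $J_k=\mathbb E[\|\bar R_k-q_k\|_F^2;B_k]$, we obtain
$$J_{k-1}+\mathbb E[\|\Xi_k\|_F^2;B_{k-1}]=\mathbb E[\|\bar R_k-q_k\|_F^2;B_{k-1}]\le J_k+16n^2\bar\delta^2\,\mathbb P(B_{k-1}\setminus B_k).$$
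The inequality uses $\|\bar R_k\|_F\le3n\bar\delta$ on $B_{k-1}$. Since $J_0=0$ and $J_m\le n^2\bar\delta^2(1-\bar\beta)$, summation gives
$$\sum_{k=1}^m\mathbb E[\|\Xi_k\|_F^2;B_{k-1}]\le(1+15\bar\beta)\,n^2\bar\delta^2.\tag{7}$$

**Step 3. Counting unused positions.** Fix $t>0$ and let $\psi(y)=(1-y^2/(rt^2))_+$. Call a pair $(k,\alpha)$ *unused* if entry $\alpha$ of $V_\ell$ vanishes throughout block $k$. Put
$$\eta_{k,\alpha}=(\Gamma_k+q_{k-1}-q_k)_\alpha.$$
On $\mathcal C$, an unused pair has $\Xi_{k,\alpha}=\eta_{k,\alpha}$. Therefore
$$\mathbf 1_{\mathcal C}\,\mathbf 1\{(k,\alpha)\text{ unused}\}\le\mathbf 1_{B_{k-1}}\frac{\Xi_{k,\alpha}^2}{rt^2}+\psi(\eta_{k,\alpha}).\tag{8}$$

The Fourier transform of $\psi$ is integrable, with $L^1$ norm independent of $t$. Condition on the seed and apply Proposition 3 with $f_1=e^{i\theta q_{k-1,\alpha}}$ and $f_2=e^{-i\theta q_{k,\alpha}}$. Fourier inversion gives
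$$\mathbb E\psi(\eta_{k,\alpha})=\mathbb E\psi\big(\sqrt r\,g+q_{k-1,\alpha}-q_{k,\alpha}\big)+O(\sqrt\sigma)\le\mathbb E\psi(\sqrt r\,g)+O(\sqrt\sigma).$$
The inequality holds because $g$ is independent of the shift, and a centered interval has the largest Gaussian measure among its translates.

At most $\rho Ln^2$ of the $mn^2$ pairs are used, so the unused fraction is at least $(1-r\rho)_+$. Averaging (8) and using (7),
$$\mathbb E[(1-r\rho)_+;\mathcal C]\le\frac{x}{t^2}+\mathbb E\Big(1-\frac{g^2}{t^2}\Big)_++O(\sqrt\sigma),\qquad x=\frac{(1+15\bar\beta)\bar\delta^2}{L}.$$
If $x<1$, choose $t$ with $\mathbb E[g^2;|g|\le t]=x$. The first two terms then sum to $\Phi(x)$. If $x\ge1$, the bound $\Phi(x)$ is trivial. Since $\Phi$ is nondecreasing and uniformly continuous, (3) follows.

**Step 4. Sharpness.** Choose $t$ with $\mathbb E[g^2;|g|\le t]=x$. Set $V_\ell=0$ except at the end of each block, where $V_{kr}=\Gamma_k\mathbf 1\{|\Gamma_k|>t\sqrt r\}$ entrywise. The entries of $R_\ell$ are then independent, identically distributed and centered. Their variance is at most $Lx+r$, and at most $Lx$ when $r=1$. The law of large numbers and Proposition 1(b) prove (b). ∎

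### 6.3 Proof of Theorem 2

**Step 1. The limit $\sigma\to0$.** Fix the Gaussians, so that $\mathcal G$ holds for all small $\sigma$. By induction, each $\epsilon_\ell$ is $O(\sigma^3)$, so the pruned responses are positive and (6) applies. The constraint in (4) is tight, since otherwise the nonzero minimizer could be scaled down. Hence $\|E_\ell\|_F\to n\delta_\ell$, which proves the consistency claim.

The program is strictly feasible because $\hat Y^{(\ell-1)}$ is invertible. Its optimality conditions give
$$E_\ell\,(\hat Y^{(\ell-1)})^\top=\lambda_\ell\Sigma_\ell,$$
where $\lambda_\ell>0$ and $\Sigma_\ell$ is a subgradient of $\|\cdot\|_1$ at $\hat W_\ell^\top$. By (6), all backbone entries remain nonzero for small $\sigma$, almost surely. So $\Sigma_\ell=\pm1$ there, and $\lambda_\ell$ is bounded.

Pass to a convergent subsequence, and use the same symbols for the limits. Then $E_\ell=\lambda_\ell\Sigma_\ell$, and $\lambda_\ell>0$ because $E_\ell\ne0$. Off the backbone, (6) shows that $\sigma^{-3}\hat W_\ell^\top$ tends to $E_{\ell-1}+G_\ell-E_\ell$, where $G_\ell$ is extended by zero outside the dense block. Wherever this limit is nonzero, $\Sigma_\ell$ equals its sign. Thus, off the backbone,
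$$E_\ell=\operatorname{clip}(E_{\ell-1}+G_\ell,\lambda_\ell).$$

By induction, $E_\ell$ vanishes outside the backbone and the dense block. On the dense block,
$$M_\ell=R_{\ell-1}+G_\ell,\qquad R_\ell=\operatorname{clip}(M_\ell,\lambda_\ell),\qquad V_\ell=M_\ell-R_\ell,\tag{9}$$
and $\lambda_\ell$ is the unique positive root of
$$(4n+1)\lambda^2+\sum_\alpha\min(M_{\ell,\alpha}^2,\lambda^2)=n^2\delta_\ell^2.\tag{10}$$
The limits therefore do not depend on the subsequence.

Let $\lambda^{(\alpha)}$ be the root of (10) when the term indexed by $\alpha$ is replaced by $\lambda^2$. It does not depend on $G_{\ell,\alpha}$. If either root is at most $|M_{\ell,\alpha}|$, the two roots coincide. Consequently $|M_{\ell,\alpha}|\ne\lambda_\ell$ almost surely, and
$$|V_{\ell,\alpha}|=\big(|M_{\ell,\alpha}|-\lambda^{(\alpha)}\big)_+.\tag{11}$$
An entry whose limiting subgradient lies in $(-1,1)$ is exactly zero for small $\sigma$. Hence $\|\hat W_\ell\|_0\to4n+1+\|V_\ell\|_0$ almost surely, and also in mean.

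**Step 2. The bound at finite width.** From (10), $\lambda_\ell\ge\delta_1/\sqrt6$. From (9),
$$2\lambda_\ell\|V_\ell\|_1\le\|M_\ell\|_F^2-\|R_\ell\|_F^2,\qquad \mathbb E\|M_\ell\|_F^2=\mathbb E\|R_{\ell-1}\|_F^2+n^2.$$
Summing over $\ell$ shows that the average of $\mathbb E|V_{\ell,\alpha}|$ is at most $\sqrt6/(2\delta_1)$.

The Gaussian hazard rate at $y$ is at most $1+y_+$. For $t\ge0$ and $x\le t$, this gives $\mathbb P(g>x+\frac1{t+2})\ge\frac13\mathbb P(g>x)$. Hence, for every real $x$,
$$\mathbb P(g>x)\le3(t+2)\,\mathbb E(g-x)_++\mathbb P(g>t).$$
Apply this to both tails in (11), conditionally on all variables except $G_{\ell,\alpha}$. We get
$$\mathbb P(V_{\ell,\alpha}\ne0)\le3(t+2)\,\mathbb E|V_{\ell,\alpha}|+2\,\mathbb P(g>t).$$
Taking $t=\sqrt{2\log\delta_1}$ proves (a).

**Step 3. The limit $n\to\infty$.** Define a scalar chain, driven by independent standard normals $g_\ell$, by
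$$R_0^*=0,\qquad M_\ell^*=R_{\ell-1}^*+g_\ell,\qquad R_\ell^*=\operatorname{clip}(M_\ell^*,\lambda_\ell^*).$$
Here $\lambda_\ell^*$ solves $\mathbb E\min(M_\ell^{*2},\lambda^2)=\delta_\ell^2$, and $\lambda_\ell^*=\infty$ if there is no finite solution. Put $p_\ell=\mathbb P(|M_\ell^*|>\lambda_\ell^*)$.

Run one copy of this chain at each position $\alpha$, driven by $G_{\ell,\alpha}$. Suppose that the mean squared difference between the copies and the entries of $R_{\ell-1}$ tends to zero in probability. For fixed $\lambda$, the left side of (10), divided by $n^2$, then tends to the strictly increasing function $\mathbb E\min(M_\ell^{*2},\lambda^2)$. Hence $\lambda_\ell\to\lambda_\ell^*$.

The hypothesis passes to $R_\ell$ because clipping is 1-Lipschitz in each argument. When $\lambda_\ell^*=\infty$, we also use the square integrability of $M_\ell^*$. Since $M_\ell^*$ has a continuous law, $\|V_\ell\|_0/n^2\to p_\ell$. The limiting density is thus $L^{-1}\sum_\ell p_\ell$.

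**Step 4. The limit $L\to\infty$.** Let $F_\ell(t)=\mathbb E\min(R_\ell^{*2},t)$. By construction,
$$F_\ell(t)=\min\big\{\mathbb E\,\zeta_t(R_{\ell-1}^{*2}),\ \delta_\ell^2\big\},\qquad\zeta_t(x)=\mathbb E\min\big((\sqrt x+g)^2,t\big).$$
The noncentral chi-square variable $(\sqrt x+g)^2$ has the law of $g^2$ plus a sum of $\mathrm{Poisson}(x/2)$ independent $\chi^2_2$ variables. As a process in $x$, this sum has independent, stationary, nonnegative increments. So $\zeta_t$ is bounded, nondecreasing and concave, and is therefore a constant plus a positive mixture of the functions $\min(x,t')$. Since the schedule is nondecreasing and $F_0=0$, induction gives $F_{\ell-1}\le F_\ell$ pointwise.

The numbers $\int_0^\infty F_\ell(t)e^{-t}dt$ are thus nondecreasing and lie in $[0,1]$. At all but $\sqrt L$ layers they increase by at most $L^{-1/2}$. Take any sequence of such layers with $L\to\infty$, allowing the schedule to vary subject to $\delta_L\le\delta$. By tightness, along a subsequence the laws of $R_{\ell-1}^*$ and $R_\ell^*$ converge, and $\lambda_\ell^*\to\lambda\in[0,\infty]$.

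The two limit laws are symmetric and have the same function $F$, so they coincide. A variable $R$ with this law satisfies
$$R\overset{d}{=}\operatorname{clip}(R+g,\lambda).\tag{12}$$
This forces $\lambda<\infty$. Moreover $\mathbb ER^2\le\delta^2$, and $p_\ell\to\mathbb P(|R+g|>\lambda)$.

For a constant schedule, $\mathbb E\min(M_\ell^{*2},t)$ is nondecreasing in $\ell$. So $\lambda_\ell^*$ is nonincreasing, and it is finite once $\ell>\delta_1^2$. After we discard these first layers, the laws have uniformly bounded support, and every limit has $\mathbb ER^2=\delta_1^2$.

It remains to understand the solutions of (12).

**Lemma 1.** *If $R$ satisfies (12), then as $\lambda\to\infty$,*
$$\mathbb P(|R+g|>\lambda)\sim\frac1{\sqrt2\,\lambda},\qquad\mathbb ER^2\sim\frac{\lambda^2}3.$$

For bounded $\lambda$ the probability is bounded below, since it is at least $\mathbb P(|g|>\lambda)$. Therefore $\mathbb ER^2\le\delta^2$ implies
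$$\mathbb P(|R+g|>\lambda)\ge\frac{1-o(1)}{\sqrt6\,\delta},$$
with asymptotic equality when $\mathbb ER^2\sim\delta^2$. This gives the lower bound in (b) for all schedules, and the upper bound for the constant schedule $\delta_\ell=\delta-1$. ∎

#### 6.3.1 Proof of Lemma 1

Write $M=R+g$ and $p=\mathbb P(|M|>\lambda)$. For $y\in(-\lambda,\lambda]$, we have $\operatorname{clip}(x,\lambda)\ge y$ exactly when $x\ge y$. Apply this repeatedly to the stationary chain, going backwards in time. It shows that $\mathbb P(R=\lambda)$ is the probability that a Gaussian walk started at zero leaves $[0,2\lambda)$ at the top. The same holds for $\mathbb P(R=-\lambda)$, so each equals $p/2$.

Let $T$ be the exit position of the walk. Optional stopping and the overshoot bound give
$$\frac p2\,\big(2\lambda+O(1)\big)=\mathbb E[-T;\,T<0].$$
As $\lambda\to\infty$, the right side increases to the mean magnitude of the walk's first negative value. For symmetric continuous steps of variance one, this mean is $1/\sqrt2$ [12, Section XVIII.5]. This proves the first claim.

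Stationarity of the second and fourth moments gives
$$\mathbb E(M^2-\lambda^2)_+=1,\qquad 6\,\mathbb ER^2+3=\mathbb E(M^4-\lambda^4)_+=2\lambda^2+\mathbb E(M^2-\lambda^2)_+^2.$$
By the overshoot bound, the last term is $O(\lambda^2p)=O(\lambda)$. ∎

### 6.4 Proof of Theorem 3

**(a)** Under (5), each entry follows the chain $R\mapsto M\mathbf 1\{|M|\le\lambda\}$, where $M=R+g$. It returns to zero with probability bounded below at each step, so it has a stationary law. Let $p=\mathbb P(|M|>\lambda)$ under that law.

Stationarity of the second moment gives $\mathbb E[M^2;|M|>\lambda]=1$, so $p\le\lambda^{-2}$. The fourth moment and the overshoot bound give
$$6\,\mathbb ER^2+3=\mathbb E[M^4;|M|>\lambda]=\lambda^2+O(\lambda^3p)=\lambda^2+O(\lambda).$$
We can therefore take $\lambda=\sqrt6\,\delta-O(1)$ with $\mathbb ER^2<\delta^2$.

Use the seed to draw $R_1$ with independent stationary entries, set $V_1=G_1-R_1$, and follow (5) afterwards. The law of large numbers and Proposition 1(b) prove the claim.

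**(b)** Take $\bar\delta$ as in Section 6.2. From the first layer at which $\|R_\ell\|_F>n\bar\delta$ onwards, modify $V_\ell$ so that $R_\ell=0$. This preserves causality and raises the expected density by at most $\beta+o(1)$. Let $\rho'$ be the modified density.

Put $c=2\bar\delta^2+1$ and
$$h(x)=\begin{cases}cx^2-x^4/6,&x^2\le3c,\\ 3c^2/2,&\text{otherwise.}\end{cases}$$
Then $0\le h\le3c^2/2$, the derivative $h'$ is Lipschitz, and $h''(x)/2\ge c-x^2$ almost everywhere. Integrating along the heat flow gives
$$\mathbb Eh(x+g)-h(x)\ge c-x^2-\tfrac12.$$

The matrix $G_\ell$ is independent of $R_{\ell-1}$, and a nonzero entry of $V_\ell$ lowers $h$ at that position by at most $3c^2/2$. Averaging over positions and layers,
$$\tfrac32c^2\,\big(\mathbb E\rho'+1/L\big)\ge c-\bar\delta^2-\tfrac12=c/2.$$
Hence $\mathbb E\rho'\ge1/(3c)-1/L$, as required.

**(c)** Let $w=\lceil13\delta^2\rceil$, and take $\lfloor L/w\rfloor$ disjoint windows of $w$ consecutive layers. Choose a window $I$ and a position $\alpha$ uniformly at random. Put
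$$Q=\min_y\sum_{\ell\in I}\Big(\sum_{j=1}^{\ell}G_{j,\alpha}-y\Big)^2.$$
This is a nonnegative Gaussian quadratic form, with $\mathbb EQ=(w^2-1)/6$ and $\mathbb EQ^2\le3(\mathbb EQ)^2$.

Let $\mathcal U$ be the event that $\mathcal G$ holds, the pruning is consistent, and $V_{\ell,\alpha}=0$ throughout $I$. On $\mathcal U$ we have $Q\le\sum_{\ell\in I}R_{\ell,\alpha}^2$. Thus
$$\mathbb E[Q;\mathcal U]\le w\bar\delta^2\le\mathbb EQ/2.$$
Cauchy–Schwarz now gives $\mathbb P(\mathcal U^c)\ge1/12$. So position $\alpha$ is used in $I$ with probability at least $1/25$, and
$$\mathbb E\rho\ge\frac{\lfloor L/w\rfloor}{25L}\ge\frac1{50w}\ge\frac1{700\delta^2}.\qquad∎$$

### 6.5 Proof of Proposition 2

Now $Z_\ell=Z_{\ell-1}+G_\ell$, and $Z_\ell$ can be read from $Y^{(\ell)}$ through (1). Let $[\,\cdot\,]$ round each entry to a grid of mesh $d<\sqrt{12}\,\delta$. Each position has its own uniformly shifted grid, drawn from the seed and common to all layers. Set
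$$V_1=[Z_1]-Z_0,\qquad V_\ell=[Z_\ell]-[Z_{\ell-1}]\quad(\ell\ge2).$$
Then $R_\ell=Z_\ell-[Z_\ell]$ has independent uniform entries of variance $d^2/12<\delta^2$. For $\ell\ge2$, an entry of $V_\ell$ is nonzero with probability at most $\mathbb E|g|/d$. Apply the law of large numbers and Proposition 1(b), letting $d$ increase to $\sqrt{12}\,\delta$ slowly with $n$. ∎

### 6.6 Proof of Proposition 3

**Step 1. Passing to frequencies.** Let $\chi=e^{i\theta\Gamma_\alpha}-e^{-r\theta^2/2}$, so that $\mathbb E\chi=0$ and $\mathbb E|\chi|^2\le1$. Write $Z_s=Z_0+U$ and $Z_{s+r}=Z_s+D$, where
$$D=\Gamma+\sigma^{-1}\sum_{\ell=s+1}^{s+r}b_\ell u_{\ell-1}^\top.$$
The pair $(U,D)$ is independent of $Z_0$, and $\mathbb E\|U\|_F+\mathbb E\|D\|_F=O(1/\sigma)$.

Let $\varphi^2$ be the Gaussian density of $Z_0$. A direct computation gives $\|\varphi(\cdot+z)-\varphi\|_{L^2}\le\sigma^2\|z\|_F/2$. Integrating over $Z_0$ first, the expression to be bounded is
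$$\mathbb E\Big[\chi\int\varphi(z-U)^2\,f_1(u_s,v_s,z)\,f_2(u_{s+r},v_{s+r},z+D)\,dz\Big].$$
By Cauchy–Schwarz, replacing $\varphi(z-U)^2$ by $\varphi(z)\varphi(z+D)$ changes it by $O(\sigma)$.

Let $\hat f_1,\hat f_2$ be the unitary Fourier transforms in $z$ of $\varphi f_1,\varphi f_2$. For every $(u,v)$ they have $L^2$ norm at most one. The matrix $\Gamma$ is independent of all $a_\ell$ and $b_\ell$. By Plancherel's identity, the modified expression therefore equals $\int A(\Omega)B(\Omega)\,d\Omega$ over $\Omega\in\mathbb R^{n\times n}$, where
$$A(\Omega)=\mathbb E\big[\chi e^{i\langle\Omega,\Gamma\rangle}\big],$$
$$B(\Omega)=\mathbb E\big[e^{i\langle\Omega,D-\Gamma\rangle}\hat f_1(u_s,v_s,-\Omega)\,\hat f_2(u_{s+r},v_{s+r},\Omega)\big].$$

**Step 2. Bounding $A$.** The entries of $\Gamma$ are independent, so $|A(\Omega)|\le|\mathbb E\chi e^{i\Omega_\alpha\Gamma_\alpha}|$. Using $\mathbb E\chi=0$ and Cauchy–Schwarz,
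$$|A(\Omega)|\le\min\big(1,\sqrt r\,|\Omega_\alpha|\big)\le r^{1/4}|\Omega_\alpha|^{1/2}.\tag{13}$$

**Step 3. Bounding $B$.** Let $x,y$ be independent Gaussians with standard deviations $s_x,s_y$ and arbitrary means. For $\omega\neq0$ and any functions $h_1,h_2$,
$$\big|\mathbb E\,e^{i\omega xy}h_1(x)h_2(y)\big|\le(|\omega|s_xs_y)^{-1/2}\big(\mathbb E|h_1(x)|^2\,\mathbb E|h_2(y)|^2\big)^{1/2}.\tag{14}$$
Indeed, the kernel $e^{i\omega xy}$ has norm $\sqrt{2\pi/|\omega|}$ on $L^2(\mathbb R)$, and the two densities are bounded by $1/(\sqrt{2\pi}s_x)$ and $1/(\sqrt{2\pi}s_y)$.

Write $\alpha=(j,j')$, and take $x=(u_s)_{j'}$ and $y=(b_{s+1})_j$. Condition on all other entries of $u_s,\dots,u_{s+r}$, $v_s$ and $b_{s+1},\dots,b_{s+r}$. Then $x$ and $y$ are independent Gaussians with variances $(s+1)/(s+2)\ge1/2$ and $1$.

Under this conditioning, $\hat f_1$ depends only on $x$ and $\hat f_2$ depends only on $y$. The phase $\langle\Omega,D-\Gamma\rangle$ equals $\sigma^{-1}\Omega_\alpha xy$ plus a function of $x$ and a function of $y$. Applying (14), and removing the conditioning by Cauchy–Schwarz,
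$$|B(\Omega)|\le2^{1/4}\sqrt\sigma\,|\Omega_\alpha|^{-1/2}\big(\mathbb E|\hat f_1|^2\,\mathbb E|\hat f_2|^2\big)^{1/2}.\tag{15}$$

The powers of $|\Omega_\alpha|$ in (13) and (15) cancel. A last application of Cauchy–Schwarz gives $\int|A(\Omega)B(\Omega)|\,d\Omega\le(2r)^{1/4}\sqrt\sigma$. ∎
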